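# Efficient sieve estimation of a diffusivity depending on time and space, and the smoothness it requires

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stochastic heat equation on the $d$-dimensional torus, driven by space-time white noise and started from zero. The diffusivity is an unknown uniformly elliptic symmetric matrix, only measurable in time and Hölder of order $\alpha>0$ in space, so the equation is not diagonalizable. The Fourier modes with $|k|\le K$ are observed continuously on a fixed time interval. We construct a sieve estimator that is consistent away from time zero. If $\alpha>(d+2)/4$, it estimates smooth averages of the diffusivity efficiently, with a normal limit, at the rate $K^{-(d+2)/2}$ known for a constant coefficient. The threshold is exact: if $\alpha\le(d+2)/4$, no estimator of the mean diffusivity is locally uniformly asymptotically normal at this rate. Strictly below the threshold, the minimax rate for the mean of a time-independent diffusivity is $K^{-\alpha(d+4)/(2\alpha+1)}$, and for $d\ge2$ time dependence makes the rate slower by a power of $K$.

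**Key Words:** method of sieves, semiparametric efficiency, minimax rate, homogenization, stochastic partial differential equations.

**AMS subject classification:** 60H15, 62G05, 62G20

## 1 Introduction

The leading coefficient of a stochastic parabolic equation can be recovered from one trajectory, with the time interval and the noise level fixed. For a scalar parameter, Huebner and Rozovskii (1995) found the rate of recovery in terms of the number of observed Fourier modes. Huebner and Lototsky (2000a) allowed the coefficient to be a bounded function of time. They proved consistency of a sieve estimator and, under further conditions on the approximation error, asymptotic normality of its linear functionals. Huebner and Lototsky (2000b) treated a kernel estimator. In these papers the operators have common known eigenfunctions, and the observed modes are independent diffusions.

This structure is lost when the coefficient varies in space. Lototsky and Rozovskii (1999) estimated a scalar parameter for operators that do not commute. Unknown functions of space have mostly been studied under other observation schemes. Altmeyer and Reiß (2021) estimated a smooth diffusivity from local measurements, and Altmeyer, Tiepner and Wahl (2024) obtained optimal parametric rates in that scheme. Reiß, Strauch and Trottner (2023) and Tiepner and Trottner (2024) considered piecewise constant diffusivities, and Pasemann and Reiß (2024, 2025) considered noisy data. In all these works the diffusivity is constant in time.

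The aim of this paper is to determine when the conclusions of Huebner and Lototsky (2000a) can be obtained for
$$du=\nabla\cdot\big(\theta(t,x)\nabla u\big)\,dt+dW,\qquad u(0)=0,$$
on the torus, where the whole matrix $\theta(t,x)$ is unknown. The observed modes $|k|\le K$ now interact with infinitely many hidden ones, and their likelihood is not explicit.

No regularity in time is needed. In space, any positive Hölder exponent $\alpha$ gives consistency. Efficient, locally uniformly normal estimation of all smooth averages at the parametric rate is possible if and only if
$$\alpha>\alpha_*:=\frac{d+2}{4}.$$
The threshold comes from homogenization. An oscillation of $\theta$ just beyond the observed band can have amplitude $K^{-\alpha}$. It then separates the mean of $\theta$ from the effective diffusivity by $K^{-2\alpha}$, and this equals the statistical error when $\alpha=\alpha_*$.

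Below the threshold, $K^{-2\alpha}$ can be beaten if $\theta$ is constant in time, because unresolved spatial scales leave a trace at high temporal frequencies. We find the exact minimax rate for the mean in this case. For $d\ge2$ we show that a time-dependent coefficient can erase the leading part of that trace. The exact rate for time-dependent coefficients below the threshold remains open; we give upper and lower bounds.

Several ideas have precedents. Solving a least squares problem at each instant and integrating the result goes back to Aalen (1980). Thresholds created by a quadratic bias are familiar from Bickel and Ritov (1988). Pavliotis and Stuart (2007) showed, for multiscale diffusions, that fine and coarse sampling in time see different coefficients. The exponentially rising pulses in Section 5.5 resemble those used for reflectionless absorption in optics (Baranov, Krasnok and Alù, 2017).

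Section 2 describes the model. Section 3 defines the estimator and states the theorems, and Section 4 gives two examples. The proofs are in Section 5, and a smoothing estimate is proved in the Appendix.

## 2 The Model

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carry the normalized Lebesgue measure, and let $e_k=e^{ik\cdot x}$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L_2(\mathbb T^d)$, and $H^s$ for the Sobolev spaces. For operators, $\|\cdot\|$ is the operator norm. The space $\mathbb S$ of real symmetric $d\times d$ matrices has the scalar product $b:c=\operatorname{tr}(bc)$. For a matrix function $b$ put
$$A_bv=\nabla\cdot(b\nabla v),\qquad |b|_\alpha=\sup_t\|b(t,\cdot)\|_{C^\alpha}.$$
For integer $\alpha$, the class $C^\alpha$ consists of functions with Lipschitz derivatives of order $\alpha-1$.

With $W$ a cylindrical Brownian motion on $L_2(\mathbb T^d)$, the equation is
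$$du(t)=A_{\theta(t)}u(t)\,dt+dW(t),\quad 0<t\le T,\qquad u(0)=0.\tag{2.1}$$
Fix $\alpha>0$, $\Lambda>1$ and $R>0$. The set $\Theta^\alpha$ consists of the measurable functions $\theta:[0,T]\times\mathbb T^d\to\mathbb S$ such that

**(H1)** $\Lambda^{-1}I\le\theta(t,x)\le\Lambda I$;

**(H2)** $|\theta-I|_\alpha\le R$.

We call $\theta$ *interior* if these conditions hold with smaller $\Lambda$ and $R$. The time-independent elements of $\Theta^\alpha$ form the set $\Theta_0^\alpha$.

Let $U(t,s)$ be the propagator of $\partial_tv=A_{\theta(t)}v$. The solution of (2.1) is the Gaussian distribution-valued process $u(t)=\int_0^tU(t,s)\,dW(s)$.

**Proposition 2.1** *Let $0<\beta<1$. Let $\theta$ be a possibly complex matrix function with $\operatorname{Re}\bar\xi\cdot\theta\xi\ge|\xi|^2/(2\Lambda)$ and $|\theta|_\beta<\infty$. For $0\le\gamma<1+\beta$,*
$$\|U(t,s)\|_{L_2\to H^\gamma}+\|U(t,s)^*\|_{L_2\to H^\gamma}\le C(t-s)^{-\gamma/2}.\tag{2.2}$$
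*Consequently, for $0<\sigma\le1$,*
$$E|(u(t),f)|^2\le C\|f\|^2_{H^{\sigma-1}},\qquad E|(u(t),e_k)|^2\le C(1+|k|)^{-2}.\tag{2.3}$$
*The constants depend on $\theta$ only through $\Lambda$ and $|\theta|_\beta$. They are unchanged if the equation is compressed to the range of a projection $Q$ onto any set of Fourier modes, that is, if $A_\theta$ is replaced by $QA_\theta Q$.*

Multiplication by a $C^\beta$ function is bounded on $H^\sigma$ for $0\le\sigma<\beta$. Hence $(A_bu,f):=(u,A_bf)$ is well defined for Hölder $b$ and smooth $f$. By the stochastic Fubini theorem, the modes $u_k=(u,e_k)$ satisfy
$$du_k=(A_\theta u,e_k)\,dt+dW_k.$$

We observe $u_k(t)$ for $|k|\le K$ and $0\le t\le T$, where $K$ is a large integer. The projection onto these modes is $P$, and the law of the data is $\mathbb P_\theta$. Since $u(0)=0$, the data are weakly informative near time zero, and we estimate $\theta$ on $[t_0,T]$ for a fixed $t_0\in(0,T)$. The sign $\iint$ without limits denotes integration over $[t_0,T]\times\mathbb T^d$.

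## 3 Main Results

Put
$$F=K^{d+2},\qquad L=K\exp(-\sqrt{\log K}).$$
In terms of the number $N$ of observed modes, $F$ is of order $N^{1+2/d}$.

Choose smooth functions $\chi_0$ and $\psi_0$ with values in $[0,1]$. The function $\chi_0$ vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. The function $\psi_0$ is radial, equals one for $|\xi|\le1/2$, and vanishes for $|\xi|\ge1$. Let $\chi$ and $\psi$ be the Fourier multipliers with symbols
$$\chi(k)=\chi_0\big((1-|k|/K)\log K\big),\qquad\psi(k)=\psi_0(k/L).$$
For $b\in L_2(\mathbb T^d;\mathbb S)$ define
$$X_tb=F^{-1/2}\chi A_{\psi b}u(t),\qquad J_t=X_t^*X_t+1-\psi^2.$$
Since $L\le K/\log K$, these operators depend only on $Pu(t)$. The operator $J_t$ is the identity on frequencies above $L$, so it is in effect a finite matrix.

Let $c_0=c_0(d,\Lambda)$ be the constant of Lemma 5.1. Take a smooth function $\varphi$ with $\varphi(x)=0$ for $x\le c_0/2$, $\varphi(x)=1/x$ for $x\ge c_0$, and $0\le x\varphi(x)\le1$. For $g\in L_2([t_0,T]\times\mathbb T^d;\mathbb S)$ we estimate $\Phi_g(\theta)=\iint g:\theta$ by
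$$\hat\Phi_g=F^{-1/2}\int_{t_0}^T(y_t,du(t)),\qquad y_t=\chi X_t\varphi(J_t)g(t).\tag{3.1}$$
Thus $du(t)$ is regressed at each instant on the fields $A_bu(t)$, with $b$ in a tapered trigonometric sieve, and the result is integrated against $g$. The construction does not use $\alpha$.

Given any orthonormal system $g_1,\dots,g_n$ in $L_2([t_0,T]\times\mathbb T^d;\mathbb S)$, let $\Pi$ be the projection onto its span. The sieve estimator of the coefficient is $\hat\theta=\sum_{j\le n}\hat\Phi_{g_j}g_j$.

We use the following notation.

**(N1)** A *smooth weight* is a nonzero $g$ with $|g|_\gamma<\infty$ for all $\gamma$. No regularity in time is required.

**(N2)** For a positive definite $a\in\mathbb S$, the positive operator $\mathcal I_a$ on $\mathbb S$ is defined by
$$b:\mathcal I_ab=\int_{|\xi|\le1}\frac{(\xi\cdot b\xi)^2}{2\,\xi\cdot a\xi}\,d\xi.$$
We set $\sigma^2(\theta)=\iint g:\mathcal I_{\theta(t,x)}^{-1}g$ and $\hat\sigma^2=\int_{t_0}^T\|y_t\|^2dt$.

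**(N3)** The *mean diffusivity* is $\mu(\theta)=(T-t_0)^{-1}\iint\operatorname{tr}\theta$. Its minimax risk over a class $\Theta$ is
$$\mathcal R_K(\Theta)=\inf_{\tilde\mu}\sup_{\theta\in\Theta}\big(E_\theta|\tilde\mu-\mu(\theta)|^2\big)^{1/2}.$$

**Theorem 3.1 (Consistency).** *For all $\alpha,\eta>0$ there is a constant $C$ such that, for every $\theta\in\Theta^\alpha$ and every orthonormal system,*
$$E\iint|\hat\theta-\theta|^2\le\iint|\theta-\Pi\theta|^2+C\frac nF+CK^{\eta-2\alpha}.$$
*In particular, $\hat\theta$ is consistent if $\Pi\theta\to\theta$ and $n=o(F)$.*

**Theorem 3.2 (Asymptotic Normality and Efficiency).** *Let $g$ be a smooth weight.*

*(a) For all $\alpha,\eta>0$,*
$$\sup_{\theta\in\Theta^\alpha}E_\theta|\hat\Phi_g-\Phi_g(\theta)|^2\le C\big(F^{-1}+K^{\eta-4\alpha}\big).$$

*(b) Let $\alpha>\alpha_*$. For every sequence $\theta_K\in\Theta^\alpha$,*
$$\sqrt F\,\big(\hat\Phi_g-\Phi_g(\theta_K)\big)/\hat\sigma\to\mathcal N(0,1)$$
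*in distribution under $\mathbb P_{\theta_K}$. If moreover $\|\theta_K-\theta\|_\infty\to0$ for some $\theta\in\Theta^\alpha$, then $\hat\sigma^2\to\sigma^2(\theta)$ in probability, and $F\,E|\hat\Phi_g-\Phi_g(\theta_K)|^2\to\sigma^2(\theta)$.*

*(c) For every $\alpha>0$, every interior $\theta$, every $\delta>0$ and all estimators $\tilde\Phi_K$,*
$$\liminf_{K\to\infty}\ \sup_{\theta'\in\Theta^\alpha,\ \|\theta'-\theta\|_\infty\le\delta}F\,E_{\theta'}|\tilde\Phi_K-\Phi_g(\theta')|^2\ge\sigma^2(\theta).$$

**Theorem 3.3 (The Threshold).**

*(a) If $\alpha\le\alpha_*$, there are no estimators $\tilde\mu_K$ and number $v\ge0$ such that $\sqrt F(\tilde\mu_K-\mu(\theta_K))\to\mathcal N(0,v)$ under every sequence $\theta_K\in\Theta^\alpha_0$ converging uniformly to $I$.*

*(b) If $\alpha<\alpha_*$, then $\mathcal R_K(\Theta_0^\alpha)$ lies between two positive multiples of $K^{-\alpha(d+4)/(2\alpha+1)}$.*

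*(c) If $\alpha<\alpha_*$ and $d\ge2$, then for every $\eta>0$,*
$$\frac{c}{\log K}\,K^{-\alpha(d+6)/(2\alpha+2)}\le\mathcal R_K(\Theta^\alpha)\le CK^{\eta-2\alpha}.$$

For $\alpha<\alpha_*$ the exponents satisfy
$$2\alpha<\frac{\alpha(d+6)}{2\alpha+2}<\frac{\alpha(d+4)}{2\alpha+1}<\frac{d+2}2,$$
and all four coincide at $\alpha_*$. So arbitrary dependence on time does not affect the rate above the threshold, while for $d\ge2$ it costs a power of $K$ below it.

## 4 Examples

**Example 1.** Let $d=1$ and $du=(\theta(t,x)u_x)_x\,dt+dW$. Then $\alpha_*=3/4$ and $\mathcal I_\theta=1/(3\theta)$. If $\alpha>3/4$,
$$K^{3/2}\Big(\hat\Phi_g-\iint g\theta\Big)\to\mathcal N\Big(0,\ 3\iint g^2\theta\Big).$$
The rate and the form of the variance are those of Huebner and Lototsky (2000a). Here the coefficient may vary in space and may be an arbitrary measurable function of time.

**Example 2.** Let $d=2$, so that $\alpha_*=1$. Suppose the true coefficient is $\vartheta(t,x)I$, and take $g=w(t,x)I/2$. For $\alpha>1$ the functional $\iint w\vartheta$ is estimated at rate $K^{-2}$, with optimal asymptotic variance $(4/\pi)\iint w^2\vartheta$. By Theorem 3.3(a), Lipschitz continuity in space is not enough for a locally uniform result of this kind. For $\alpha=1/2$, the mean of a time-independent coefficient has minimax rate $K^{-3/2}$. With time dependence the risk is at least $cK^{-4/3}/\log K$.

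## 5 Proofs of Theorems 3.1–3.3

We need some further notation.

**(N4)** The constants $c,C>0$ may change from line to line. They are uniform in $K$, in $\theta\in\Theta^\alpha$ and in time. We write $\xi\prec x_K$ if $\|\xi\|_{L_p(\Omega)}\le C_{p,\eta}K^\eta x_K$ for all $p<\infty$ and $\eta>0$. For example, $K/L\prec1$. An event is *overwhelming* if its complement has probability $O(K^{-n})$ for every $n$.

**(N5)** Put $z_b(t)=K^{-d/2}P(b\nabla u(t))$, $z=z_I$ and $\mathsf D=K^{-1}\chi\nabla$. Then
$$X_tb=\mathsf D\cdot\big((\psi b)z(t)\big),\qquad\|X_t\|\le\|z(t)\|_\infty.$$

**(N6)** Let $\theta^L$ be obtained from $\theta$ by the multiplier $\psi_0(2k/L)$, and put $r=\theta-\theta^L$. Then $\psi\theta^L=\theta^L$, and $r$ has no frequencies below $L/4$. Also $|r|_\beta\le CL^{\beta-\alpha}$ for $0<\beta<\min(\alpha,1)$.

By Bernstein's inequality, a trigonometric polynomial of degree $K$ is bounded by twice its maximum on a grid of $CK^d$ points. Together with (2.3) for small $\sigma$, this gives, for every fixed $\beta>0$,
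$$\|\operatorname{Cov}z_b(t)\|\prec K^{-d}|b|_\beta^2,\qquad\|z_b(t)\|_\infty\prec|b|_\beta.\tag{5.1}$$
Since $\beta$ is arbitrary, these bounds hold for $b=K^\alpha r$ with $|b|_\beta$ replaced by one.

The convolution kernels of $\chi$ and $\mathsf D$ are bounded by $C_nK^d(1+K|x|/\log K)^{-n}$. Their $L_1$ norms are therefore $O(\log^dK)$, and their first absolute moments are $O(K^{-1}\log^{d+1}K)$. Finally, $X_t^*X_t\le J_t$ implies
$$\|X_t\varphi(J_t)\|\le C.\tag{5.2}$$

We have $\chi\,du=F^{1/2}(X_t\theta^L+\mathsf D\cdot z_r)\,dt+\chi\,dW$ and $X_t^*X_t\theta^L=J_t\theta^L$. Substitution in (3.1) gives
$$\hat\Phi_g-\Phi_g(\theta)=F^{-1/2}\int_{t_0}^T(y_t,dW)+\iint g:(\Delta_1+\Delta_2),\tag{5.3}$$
where
$$\Delta_1=(\varphi(J_t)J_t-1)\theta^L-r,\qquad\Delta_2=\varphi(J_t)X_t^*\,\mathsf D\cdot z_r(t).$$

### 5.1 The information matrix

Let $\zeta=F^{-1/2}\chi\nabla^2u(t)$, so that $\zeta_{ij}=\mathsf D_iz_j$. Let $M_t(x)=E\,\zeta(x)\otimes\zeta(x)$, regarded as an operator on $\mathbb S$.

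**Lemma 5.1**

*(i) There are numbers $\delta_K\to0$ such that, for each $t\in[t_0,T]$, the event $\|X_t^*X_t-\psi M_t\psi\|\le\delta_K$ is overwhelming.*

*(ii) There is $c_0=c_0(d,\Lambda)\in(0,1/2]$ such that $2c_0\le M_t(x)\le C$ for large $K$.*

*(iii) If the coefficient is $\theta_K$ and $\|\theta_K-\theta\|_\infty\to0$, then for almost every $t$ we have $M_t(x)\to\mathcal I_{\theta(t,x)}$ uniformly in $x$.*

*The same statements hold for $\chi X_t$, with $\chi^2$ in the definition of $M_t$.*

**Proof.** (i) We have $\|P\nabla U(t,s)\|\le C\min(K,(t-s)^{-1/2})$, so $\|\operatorname{Cov}z\|\le CK^{-d}\log K$. Hence the event $\|z\|_\infty\le\log^2K$ is overwhelming. On this event the bound on the first moment of the kernel of $\mathsf D$ gives
$$\|X_tb-(\psi b):\zeta\|\le CK^{-1}\log^{d+1}K\,\|\nabla\psi b\|\,\|z\|_\infty\le C\frac LK\log^{d+3}K\,\|b\|.$$
Thus $X_t^*X_t=\psi(\zeta\otimes\zeta)\psi+o(1)$.

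In the last operator, $\zeta\otimes\zeta$ may be replaced by its projection onto frequencies at most $2L$. At a fixed point, each entry of this projection is a Gaussian quadratic form. Its operator is multiplication by a Dirichlet kernel, compressed by $P$, and has squared Hilbert–Schmidt norm at most $CK^dL^d$. The variance of the entry is therefore at most $C(L/K)^d\log^2K$. Gaussian quadratic forms have exponential tails. By the grid argument, the deviations from the mean are uniformly $O((L/K)^{d/2}\log^3K)$ on an overwhelming event. This proves (i).

(ii) Fix $x$ and $b\in\mathbb S$ with $|b|=1$, and put $f=\sum_k\chi(k)(k\cdot bk)e_k(\cdot-x)$. Then $\|f\|^2$ is of exact order $K^{d+4}$, and
$$b:M_t(x)b=F^{-1}\int_0^t\|w(s)\|^2ds,\qquad w(s)=U(t,s)^*f.$$
The energy inequality gives $(w(s),f)\ge\|f\|^2\big(1-K\sqrt{\Lambda(t-s)/2}\big)$. So $\|w(s)\|\ge\|f\|/2$ for $t-s\le1/(2\Lambda K^2)$, which proves the lower bound. By (2.2) and duality, for some $\gamma>1$,
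$$F^{-1}\|w(s)\|^2\le CK^2\min\big(1,(K^2(t-s))^{-\gamma}\big).\tag{5.4}$$
This proves the upper bound.

(iii) Let $t$ be a Lebesgue point of the bounded map $s\mapsto\theta(s,\cdot)\in C(\mathbb T^d)$. Put $a=\theta(t,x)$ and $w^0(s)=e^{(t-s)A_a}f$, and consider $t-s\le S/K^2$ with $S$ fixed. The energy inequality gives
$$\|w(s)-w^0(s)\|^2\le C\int_s^t\|(\theta_K(t')-a)\nabla w^0(t')\|^2dt'.$$
Here $\|\nabla w^0\|^2\le CK^{d+6}$. Taking differences of Fourier coefficients shows that
$$\|\operatorname{dist}(\cdot,x)\nabla w^0\|^2\le C_SK^{d+4}\log^2K.$$
The Lebesgue property, the continuity of $\theta(t,\cdot)$ and the convergence $\theta_K\to\theta$ now yield $\|w-w^0\|^2=o(K^{d+4})$. Moreover, by convergence of Riemann sums,
$$F^{-1}\int_{t-S/K^2}^t\|w^0\|^2ds\to\int_{|\xi|\le1}\frac{(\xi\cdot b\xi)^2}{2\,\xi\cdot a\xi}\big(1-e^{-2S\xi\cdot a\xi}\big)d\xi.$$
Let $S\to\infty$ and use (5.4).

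The final assertion holds because $\chi_0^2$ has the properties required of $\chi_0$. □

In particular, the event $J_t\ge c_0$ is overwhelming, and on it $\varphi(J_t)=J_t^{-1}$.

### 5.2 Consistency

The first term of $\Delta_1$ is bounded in $L_2$ and vanishes on an overwhelming event. By (5.1) and (5.2), it follows that $E\iint|\Delta_1+\Delta_2|^2\prec K^{-2\alpha}$. For $g=g_j$, the stochastic integral in (5.3) contributes variance at most $C/F$. Summing over $j$ and applying Bessel's inequality to $\Delta_1+\Delta_2$ proves Theorem 3.1. □

### 5.3 Asymptotic Normality

The main task is to show that
$$\Gamma:=\iint g:\Delta_2=\int_{t_0}^T\big(X_t\varphi(J_t)g,\ \mathsf D\cdot z_r\big)dt$$
is much smaller than the bound $K^{-\alpha}$ just used. In the next lemma, $X$ and $J$ are regarded as functions of an arbitrary real vector field $z$, through (N5).

**Lemma 5.2** *Let $\Psi(z,z')$ be either $(X\varphi(J)g,\mathsf D\cdot z')$ or $\|\chi X\varphi(J)g\|^2$. If $\sum_i1/p_i\le1$, the derivative of $\Psi$ in the directions $v_1,\dots,v_n$ is bounded by*
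$$C_n\big(\log K+\|g\|_\infty+\|z\|_\infty+\|z'\|_\infty\big)^{C_n}\prod_i\|v_i\|_{L_{p_i}}.$$

**Proof.** We use a commutator argument in the spirit of Jaffard (1990). Let $\operatorname{ad}_j$ be the commutator with multiplication by $Le^{ix_j}$. It annihilates multiplication operators. Up to a shift, it replaces the symbol of a Fourier multiplier by $L$ times its first difference. Hence $\|\operatorname{ad}_j^nJ\|\le C_n(1+\|z\|_\infty)^2$. By Duhamel's formula, $\|\operatorname{ad}_j^ne^{isJ}\|$ is bounded by a polynomial in $|s|$ and $\|z\|_\infty$.

The kernel of $e^{isJ}-e^{is}$ has degree at most $L$ in each variable. An operator whose kernel has degree at most $2L$ has kernel bounded by $CL^d$ times its norm. We apply this to the commutators of orders $0$ and $d+1$. It follows that the kernel of $e^{isJ}-e^{is}$ is bounded by $L^d(1+L|x-x'|)^{-d-1}$ times a polynomial in $|s|$ and $\|z\|_\infty$. So $e^{isJ}$ has polynomially bounded norm on every $L_p$, $1\le p\le\infty$.

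The function $\varphi$ belongs to every $H^n(\mathbb R)$. Therefore $\varphi(J)=\int\hat\varphi(s)e^{isJ}ds$, where $|\hat\varphi|$ has moments of all orders. Differentiate under the integral by Duhamel's formula. Each resulting term is a chain of multiplications by $z$, $z'$ or the $v_i$, separated by operators bounded on all $L_p$. Hölder's inequality completes the proof. □

**Lemma 5.3** *For a smooth weight $g$,*
$$|E\Gamma|\prec K^{-2\alpha},\qquad\operatorname{Var}\Gamma\prec K^{-2\alpha-2\alpha_*},\qquad\operatorname{Var}\hat\sigma^2\prec K^{-2\alpha_*}.$$

**Proof.** *1. The mean.* Fix a small $\beta>0$. Write $E\Gamma=\mathcal G(\theta,g,r)$ and treat the three arguments as independent variables. The function $\mathcal G$ is linear in $g$ and in $r$.

The propagator depends holomorphically on the coefficient. By Proposition 2.1, the bounds (5.1) hold in a complex $|\cdot|_\beta$-neighborhood of $\Theta^\alpha$ of fixed radius. By Cauchy's formula, they also hold for the derivatives of $z$ and $z_r$ with respect to $\theta$. Lemma 5.2 with all $p_i=\infty$ and the chain rule now show that $\mathcal G$ and its derivatives of each fixed order in $(\theta,g)$ are $\prec|r|_\beta$. Here $\theta$ is measured by $|\cdot|_\beta$ and $g$ by the supremum norm.

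Let the subscript $x_0$ denote translation by $x_0\in\mathbb T^d$. The law of the noise and all the multipliers are translation invariant, so
$$G(x_0):=\mathcal G(\theta_{x_0},g_{x_0},r)=\mathcal G(\theta,g,r_{-x_0}).$$
The map $x_0\mapsto(\theta_{x_0},g_{x_0})$ is bounded in the class $C^{\alpha-2\beta}$ for the norms just named. The first expression therefore gives $\|G\|_{C^{\alpha-2\beta}}\prec L^{\beta-\alpha}$. The second expression shows that $G$ has no frequencies below $L/4$. Consequently
$$|E\Gamma|=|G(0)|\le CL^{2\beta-\alpha}\|G\|_{C^{\alpha-2\beta}}\prec L^{3\beta-2\alpha}.$$
Since $\beta$ is arbitrary, the first bound follows.

*2. The variances.* Put $Z_t=(z(t),K^\alpha z_r(t))$. Both $K^\alpha\Gamma$ and $\hat\sigma^2$ have the form $Y=\int_{t_0}^T\Psi_t(Z_t)dt$ with even functions $\Psi_t$. The first Wiener chaos of $Y$ thus vanishes. The chaos expansion gives $\operatorname{Var}Y\le\frac12E\|D^2Y\|_{HS}^2$, where $D$ is the Malliavin derivative.

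Let $\Psi_t''$ be the Hessian at $Z_t$, and let $C_{ts}=\operatorname{Cov}(Z_t,Z_s)$. Lemma 5.2 with $p_1=p_2=2$ gives $\|\Psi_t''\|\prec1$. Hence
$$E\|D^2Y\|_{HS}^2=E\int_{t_0}^T\!\!\int_{t_0}^T\operatorname{tr}(\Psi_t''C_{ts}\Psi_s''C_{st})\,ds\,dt\prec\int_{t_0}^T\!\!\int_{t_0}^T\|C_{ts}\|_{HS}^2\,ds\,dt.$$
The rank of $C_{ts}$ is $O(K^d)$, so (5.1) gives $\|C_{ts}\|^2_{HS}\prec K^{-d}$. For $t>s$, the Markov property and (2.2) also give
$$\|C_{ts}\|^2_{HS}\prec\frac{K^{-d}}{t-s}\,\|\operatorname{Cov}(u(s),Z_s)\|_{HS}^2.$$
The last squared norm is at most $\|\operatorname{Cov}Z_s\|$ times the sum of the $CK^d$ largest eigenvalues of $\operatorname{Cov}u(s)$. By (2.3), $\operatorname{Cov}u(s)\le C(1-\Delta)^{\sigma-1}$ for every small $\sigma>0$, so this sum is $\prec K^{(d-2)_+}$. Integrating the smaller of the two bounds, we obtain
$$\operatorname{Var}Y\prec K^{-2d+(d-2)_+}\le K^{-2\alpha_*}.\qquad\square$$

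**Proof of Theorem 3.2(a) and (b).** Since $g$ is smooth in $x$, the term $\iint g:\Delta_1$ is $O(K^{-n})$ in $L_2(\Omega)$ for every $n$. By (5.3) and Lemma 5.3,
$$\Big\|\hat\Phi_g-\Phi_g(\theta)-F^{-1/2}\int_{t_0}^T(y_t,dW)\Big\|_{L_2(\Omega)}\prec K^{-2\alpha}+K^{-\alpha-\alpha_*}.\tag{5.5}$$
The stochastic integral has bracket $\hat\sigma^2\le C$, and $F^{-1/2}=K^{-2\alpha_*}$. This proves (a).

If $\alpha>\alpha_*$, the error in (5.5) is $o(F^{-1/2})$ uniformly in $\theta$. We next check that $E\hat\sigma^2\ge c$. On the events of Lemma 5.1, put $b=J_t^{-1}g(t)$. Then $\|y_t\|^2\ge c\|\psi b\|^2-o(1)$. Also, $g(t)$ and $X_t^*X_tb$ have the same Fourier coefficients up to frequency $L/2$, so $\|g(t)\|\le C\|\psi b\|+o(1)$. The lower bound follows.

By Lemma 5.3, $\hat\sigma^2/E\hat\sigma^2\to1$ in probability along every sequence $\theta_K$. The central limit theorem for continuous martingales gives the first assertion of (b).

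Now let $\theta_K\to\theta$ uniformly, and put $b=\mathcal I_{\theta(t,\cdot)}^{-1}g(t)$. The operators $\psi$ converge strongly to the identity, so Lemma 5.1 gives $J_tb\to g(t)$ in probability for almost every $t$. Hence $\varphi(J_t)g(t)\to b$ and $\|y_t\|^2\to(b,\mathcal I_\theta b)$. By bounded convergence, $\hat\sigma^2\to\sigma^2(\theta)$ in $L_1(\Omega)$. Together with (5.5), this completes (b). □

### 5.4 Efficiency

Write KL for the Kullback–Leibler divergence. Let $\theta$ be interior. Let $h$ be an $\mathbb S$-valued trigonometric polynomial in $x$ whose coefficients are bounded, measurable and zero for $t<t_0$. Put $\theta_s=\theta+sF^{-1/2}h$ and $\mathcal I(h)=\iint h:\mathcal I_\theta h$.

**Lemma 5.4** *For fixed $S$, uniformly in $|s|,|s'|\le S$,*
$$\mathrm{KL}(\mathbb P_{\theta_s},\mathbb P_{\theta_{s'}})\le\tfrac12(s-s')^2\big(\mathcal I(h)+o(1)\big).$$

**Proof.** We work with the Galerkin equations on the modes $|k|\le K_1$ and let $K_1\to\infty$. The Galerkin modes converge in mean square and KL is lower semicontinuous, so the bound passes to the limit. Let $Q$ project onto $K<|k|\le K_1$.

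Put $A=A_{\theta_{s'}}$ and $\epsilon=(s-s')F^{-1/2}$. Let $u$ be the solution for $\theta_s$, and define $w=Qw$ by
$$\partial_tw=QAw+QA_hu,\qquad w(0)=0.$$
The process $v=u-\epsilon w$ has the same observed modes as $u$, and
$$dv=Av\,dt+\epsilon P(A_hu+Aw)\,dt+dW.$$
The divergence from Wiener measure of a Brownian motion with adapted drift is at most half the expected energy of the drift (Lehec, 2013). Therefore
$$\mathrm{KL}\le\frac{\epsilon^2}2\,E\int_0^T\|PA_hu+PAw\|^2dt.$$

We show that $PAw$ is negligible. Let $V$ be the propagator of $QAQ$, and put $f=QA(t)e_k$ for $|k|\le K$. Then
$$(Aw(t),e_k)=\int_0^t\big(u(t'),A_hV(t,t')^*f\big)dt'.$$
Split $V^*$ at the midpoint of the time interval and apply (2.2) to both halves. For small $\sigma>0$ this gives
$$\|V(t,t')^*f\|_{H^{1+\sigma}}\le C(t-t')^{\sigma/2-1}\|f\|_{H^{2\sigma-1}}.$$
By (2.3), the standard deviation of $(Aw(t),e_k)$ is at most $C\|f\|_{H^{2\sigma-1}}$. Frequencies of $\theta_{s'}$ up to $K-|k|$ do not contribute to $f$. Since $\sigma$ is arbitrary, the standard deviation is $\prec K(1+K-|k|)^{-\alpha}$. Treating $K-|k|\le\sqrt K$ and $K-|k|>\sqrt K$ separately, we get
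$$E\|PAw(t)\|^2\prec F\,K^{-\min(\alpha,1/2)}$$
uniformly in $K_1$.

For the main term, pass to the limit in $K_1$. There are $O(K^d/\log K)$ observed modes with $\chi(k)\ne1$, and by (2.3) each contributes $O(K^2)$ to $E\|PA_hu\|^2$. Hence
$$F^{-1}E\|PA_hu(t)\|^2=E\|X_th\|^2+o(1).$$
By Lemma 5.1 and (5.1), the time integral of this expression tends to $\mathcal I(h)$. □

**Proof of Theorem 3.2(c).** We use an entropy form of the van Trees argument (cf. Gill and Levit, 1995). Let $s$ have the law $\mathcal N(0,S)$, let $[s]$ be its truncation to $[-S,S]$, and draw the data from $\mathbb P_{\theta_{[s]}}$. Put
$$\mathcal E(s,\text{data})=\sqrt F\big(\tilde\Phi_K-\Phi_g(\theta_{[s]})\big).$$
Truncating the estimator, we may assume that $\mathcal E$ is bounded.

Let $\mathbb Q_\eta$ be the law of $(s-\eta,\text{data})$. With $\pi_S=\Pr(|s|<S)$,
$$E_{\mathbb Q_\eta}\mathcal E-E_{\mathbb Q_0}\mathcal E=\eta\,\Phi_g(h)\pi_S+o(\eta).$$
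By Lemma 5.4,
$$\mathrm{KL}(\mathbb Q_\eta,\mathbb Q_0)\le\frac{\eta^2}2\big(S^{-1}+\mathcal I(h)+o_K(1)\big).$$
Apply the inequality $E_{\mathbb Q_\eta}Y\le\mathrm{KL}(\mathbb Q_\eta,\mathbb Q_0)+\log E_{\mathbb Q_0}e^Y$ to $Y=\lambda\eta\mathcal E$. Letting $\eta\to0$ and optimizing in $\lambda$ gives
$$E_{\mathbb Q_0}\mathcal E^2\ge\frac{\Phi_g(h)^2\pi_S^2}{S^{-1}+\mathcal I(h)+o_K(1)}.$$
Let $K\to\infty$, then $S\to\infty$, and finally $h\to\mathcal I_\theta^{-1}g$ in $L_2$. □

### 5.5 Lower bounds

Let $\omega\ge C_0K$ be an integer and let $\varepsilon\le1/C_0$, where $C_0$ is a large constant. Consider a coefficient that is even in $x$, has period $2\pi/\omega$ in each variable, and satisfies
$$\|\theta-I\|_\infty+\omega^{-1}\|\nabla\theta\|_\infty\le C\varepsilon.$$
Let $\bar\theta(t)$ be its spatial mean and let $f_k(t)=\nabla\cdot(\theta(t)k)$. For $s<t$ define
$$B_k^0(t,s)=\big(U(t,s)^*f_k(t),f_k(s)\big),$$
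$$Z^0_k(t,s)=\int_0^s\big(U(t,t')^*f_k(t),U(s,t')^*f_k(s)\big)dt',$$
$$p_k^0(t,s)=k\cdot(I-\bar\theta(t))k+\int_s^tB^0_k(t,t')\,dt'.$$
The hypothesis of the next lemma expresses that the effective diffusivity is $I$.

**Lemma 5.5** *Suppose that $|p_k^0(t,s)|\le C\varepsilon^2|k|^2e^{-c\omega^2(t-s)}$. Then $\mathrm{KL}(\mathbb P_\theta,\mathbb P_I)\le C\mathcal D$, provided that*
$$\mathcal D:=\sum_{|k|\le K}\int_0^T\!\!\int_0^t|p_k^0+Z_k^0|^2\,ds\,dt+\varepsilon^4K^{d+6}\omega^{-4}$$
*is sufficiently small.*

**Proof.** *1. Reduction to a covariance kernel.* Replace $u_k$ by $\xi_k(t)=u_k(t)+|k|^2\int_0^tu_k\,ds$. This transformation is one-to-one, and
$$d\xi_k=\big(u,(A_\theta+|k|^2)e_k\big)dt+dW_k.$$
The derivative of $\xi$ is a centered Gaussian process with covariance $1+\mathcal K$, where $\mathcal K=0$ for $\theta=I$. The Gaussian formula for KL gives $\mathrm{KL}\le\|\mathcal K\|_{HS}^2$ whenever $\|\mathcal K\|_{HS}\le1/2$. By periodicity and $\omega>2K$, the operator $\mathcal K$ is diagonal in $k$. Its block for $k=0$ vanishes.

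Fix $0<|k|\le K$ and expand
$$U(t,s)^*(A_{\theta(t)}+|k|^2)e_k=p(t,s)e_k+\sum_{l\in\omega\mathbb Z^d\setminus\{0\}}q_l(t,s)e_{k+l}.$$
The Fourier coefficients $\theta_l$ are real, hence so are $p$ and $q$. For $s<t$, the kernel of the $k$-th block is
$$\mathcal K_k(t,s)=p(t,s)+\int_0^s\big[p(t,t')p(s,t')+q(t,t')\cdot q(s,t')\big]dt'.\tag{5.6}$$
Put $b_l=-(k+l)\cdot\theta_lk$ and $\tilde A_{ll'}=-(k+l)\cdot\theta_{l-l'}(k+l')$. With coefficients evaluated at time $s$,
$$-\partial_sp=-(k\cdot\bar\theta k)p+b\cdot q,\qquad-\partial_sq=\tilde Aq+pb.$$
The terminal values are $p(t,t)=p_k^0(t,t)$ and $q(t,t)=b(t)$. Note that $\|b\|\le C\varepsilon\omega|k|$.

*2. Expansion in $k$.* Let $q^1$ solve $-\partial_sq^1=\tilde Aq^1$ with $q^1(t,t)=b(t)$, and set
$$B(t,s)=b(s)\cdot q^1(t,s),\qquad Z(t,s)=\int_0^sq^1(t,t')\cdot q^1(s,t')\,dt'.$$
Write $\tau=t-s$. For complex $k$ with $|k|\le c\omega$, the real part of $\tilde A$ is at most $-c\omega^2$. Hence $\|q^1\|\le C\varepsilon\omega|k|e^{-c\omega^2\tau}$.

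With the products taken bilinearly, $B$ and $Z$ are holomorphic in this ball. They are even in $k$, by the symmetry $(k,l)\to(-k,-l)$. Their Taylor series begin with the quadratic terms $B_k^0$ and $Z_k^0$. Setting $\rho=\varepsilon^2|k|^4\omega^{-2}$, we obtain from Cauchy's estimates
$$|B-B_k^0|\le C\rho\,\omega^2e^{-c\omega^2\tau},\qquad|Z-Z_k^0|\le C\rho\,e^{-c\omega^2\tau}.$$

*3. The remainder.* Write $p=p_k^0+p'$ and $q=q^1+q'$, and let $\nu=\sup_se^{|k|^2\tau/4}|p'(t,s)|$. The equation for $q'$ has source $pb$, so
$$\|q'\|\le C\frac{\varepsilon|k|}\omega\Big(\varepsilon^2|k|^2e^{-c\omega^2\tau}+\nu e^{-|k|^2\tau/4}\Big).$$
The function $p'$ vanishes at $s=t$ and satisfies
$$-\partial_sp'=-(k\cdot\bar\theta k)(p'+p_k^0)+(B-B_k^0)+b\cdot q'.$$
Since $k\cdot\bar\theta k\ge|k|^2/2$, variation of constants gives $\nu\le C\rho+C\varepsilon^2\nu$. Thus $\nu\le C\rho$.

It follows that $|p|\le CG(\tau)$ and $\|q'\|\le C\varepsilon|k|\omega^{-1}G(\tau)$, where
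$$G(\tau)=\varepsilon^2|k|^2e^{-c\omega^2\tau}+\rho e^{-|k|^2\tau/4}.$$
This function satisfies $G(\tau+\tau')\le e^{-|k|^2\tau/4}G(\tau')$ and
$$\int_0^\infty\big(G(\tau)+\varepsilon^2|k|^2e^{-c\omega^2\tau}\big)G(\tau)\,d\tau\le C\rho.$$
So the integral in (5.6) equals $Z+O(\rho e^{-|k|^2\tau/4})$, and
$$|\mathcal K_k-p_k^0-Z_k^0|\le C\rho e^{-|k|^2\tau/4}.$$
Squaring, integrating and summing over $k$ gives $\|\mathcal K\|_{HS}^2\le C\mathcal D$. □

**A time-independent alternative.** Let $\theta$ be diagonal, with first entry $\vartheta=(1+\varepsilon\cos\omega x_1)^{-1}$ and all other entries equal to one. It belongs to $\Theta_0^\alpha$ if $\varepsilon\le c\omega^{-\alpha}$. Moreover,
$$\mu(\theta)-\mu(I)=\bar\vartheta-1=(1-\varepsilon^2)^{-1/2}-1=\tfrac12\varepsilon^2+O(\varepsilon^4).$$
The periodic solution of $-(\vartheta v')'=\vartheta'$ has $v'=1/\vartheta-1$. The integral of $B_k^0$ over all positive lags is therefore $k_1^2(\vartheta',v)=k_1^2(\bar\vartheta-1)$, and $-p_k^0$ is the tail of this integral. Both $p_k^0$ and $Z_k^0$ are thus $O(\varepsilon^2|k|^2e^{-c\omega^2\tau})$. Lemma 5.5 gives
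$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_I)\le C\varepsilon^4K^{d+4}\omega^{-2}\tag{5.7}$$
whenever the right-hand side is small.

For $\alpha<\alpha_*$, take $\omega=\lceil K^{(d+4)/(4\alpha+2)}\rceil$ and $\varepsilon=c\omega^{-\alpha}$. Then $\omega/K\to\infty$ and (5.7) is at most $1/4$. Le Cam's two-point inequality gives the lower bound in Theorem 3.3(b).

For $\alpha\le\alpha_*$, take $\omega=nK$ and $\varepsilon^2=c_nF^{-1/2}$, where $n$ is a large integer and $c_n>0$ is small. The coefficients belong to $\Theta_0^\alpha$ and tend uniformly to $I$. Suppose that estimators as in Theorem 3.3(a) exist. Then $\sqrt F(\tilde\mu_K-\mu(I))$ has the limit $\mathcal N(0,v)$ under $I$ and the limit $\mathcal N(c_n/2,v)$ under the alternatives. Lower semicontinuity of KL and (5.7) imply $v>0$ and
$$\frac{c_n^2}{8v}\le\frac{Cc_n^2}{n^2}.$$
This fails for large $n$, and Theorem 3.3(a) is proved.

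**A time-dependent alternative.** Let $d\ge2$ and $\ell=2\log\omega$. Let $\phi(t)\in[0,2\ell)$ be the value of $\omega^2t$ modulo $2\ell$. Define a train of rising pulses and its exponential average by
$$\kappa(t)=\varepsilon e^{\phi(t)-2\ell}\,1_{\{\phi(t)\ge\ell\}},\qquad m(t)=\omega^2\int_0^te^{-\omega^2(t-s)}\kappa(s)\,ds.$$
Let $\theta$ agree with $I$ except for the entries
$$\theta_{12}=\theta_{21}=\sqrt2\,\kappa(t)\cos\omega x_2,\qquad\theta_{11}=1+\kappa(t)m(t).$$
Again $\theta\in\Theta^\alpha$ if $\varepsilon\le c\omega^{-\alpha}$.

On functions of $x_2$ alone, $A_\theta$ acts as $\partial_2^2$. Since $f_k=-\sqrt2k_1\omega\kappa\sin\omega x_2$, direct computation gives
$$p_k^0=-k_1^2\kappa(t)m(s)e^{-\omega^2\tau},\qquad Z_k^0=\tfrac12k_1^2\kappa(t)\kappa(s)e^{-\omega^2\tau}\big(1-e^{-2\omega^2s}\big).$$
The hypothesis of Lemma 5.5 holds, and we claim that the sum of these terms is very small.

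If $\phi(s)\ge\ell$, then $m(s)=\kappa(s)/2+O(\varepsilon e^{-\ell})$ and $e^{-2\omega^2s}\le e^{-2\ell}$, so the two terms nearly cancel. If $\phi(s)<\ell$, then $\kappa(s)=0$ and $m(s)\le\varepsilon e^{-\phi(s)}$, while $\kappa(t)\ne0$ requires $\omega^2\tau\ge\ell-\phi(s)$. In both cases
$$|p_k^0+Z_k^0|\le C\varepsilon^2|k|^2e^{-\ell}=C\varepsilon^2|k|^2\omega^{-2}.$$
Hence $\mathcal D\le C\varepsilon^4K^{d+6}\omega^{-4}$. On the other hand, averaging $\kappa m$ over the periods gives
$$\mu(\theta)-\mu(I)=(1+o(1))\frac{\varepsilon^2}{8\ell}.$$

Take $\omega=\lceil K^{(d+6)/(4\alpha+4)}\rceil$ and $\varepsilon=c\omega^{-\alpha}$. For $\alpha<\alpha_*$ we have $\omega/K\to\infty$, and the two-point inequality proves the lower bound in Theorem 3.3(c). The upper bound there follows from Theorem 3.2(a).

### 5.6 The upper bound for time-independent coefficients

Let $\theta\in\Theta_0^\alpha$ with $\alpha<\alpha_*$. Put $\mathcal H=-A_\theta$, $\omega=K^{(d+4)/(4\alpha+2)}$ and $\tau=\omega^{-2}$. Fix $n$ so large that $(K/\omega)^{2n}\le\omega^{-\alpha}$. Let $\kappa$ now denote a smooth kernel supported in $[1,2]$, with integral one and vanishing moments of orders $1,\dots,2n-1$. Define
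$$\mathcal T=\int_{T/2}^T\Big(\int\frac1\tau\kappa\Big(\frac{t-s}\tau\Big)dPu(s),\ dPu(t)\Big),\qquad\tilde\mu=-\frac{4\mathcal T}{TD_K},$$
where $D_K=\sum_{|k|\le K}k_1^2$ is of order $F$. By symmetry of the lattice ball, $\operatorname{tr}(P\mathcal H)=D_K\,\mu(\theta)$.

*1. The variance.* In an eigenbasis of $\mathcal H$, the derivative $\dot u$ equals $\dot W$ minus a convolution of $\dot W$ with a kernel $\lambda e^{-\lambda t}$. Its covariance operator therefore has norm at most four. The statistic $\mathcal T$ is a quadratic form in $\dot u$ with squared Hilbert–Schmidt norm $O(K^d/\tau)$. Hence
$$\operatorname{Var}\tilde\mu\le CK^{-d-4}\omega^2=C\omega^{-4\alpha}.$$

*2. The bias.* For $s<t$, the covariance kernel of $\dot u$ is $-\frac12\mathcal H(e^{-(t-s)\mathcal H}+e^{-(t+s)\mathcal H})$. For $t\ge T/2$ the second term has bounded trace, by (H1) and the min-max principle. With $\hat\kappa(x)=\int\kappa(s)e^{-sx}ds$, we get
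$$E\tilde\mu-\mu(\theta)=D_K^{-1}\operatorname{tr}\big[P\mathcal H(\hat\kappa(\tau\mathcal H)-1)\big]+O(F^{-1}).$$
The moment conditions give $|\hat\kappa(x)-1|\le C(x/(1+x))^{2n}$ for $x\ge0$. So, with $V=(1+\tau\mathcal H)^{-1}$,
$$|E\tilde\mu-\mu(\theta)|\le\frac CF\Big(1+\sum_{|k|\le K}\|\nabla(1-V)^ne_k\|^2\Big).\tag{5.8}$$

Let $\tilde\theta$ be obtained from $\theta$ by the multiplier $\psi_0(k/\omega)$, and define $\tilde{\mathcal H}$ and $\tilde V$ from $\tilde\theta$. Then
$$\|\theta-\tilde\theta\|_\infty\le C\omega^{-\alpha},\qquad\|\nabla^j\tilde\theta\|_\infty\le C\omega^{(j-\alpha)_+}.$$
Both resolvents are bounded for the seminorm $v\mapsto\|\nabla v\|$. The identity $V-\tilde V=\tau V(\tilde{\mathcal H}-\mathcal H)\tilde V$ and the energy estimate show that their difference is $O(\omega^{-\alpha})$ for this seminorm. Since $1-\tilde V=\tilde V\tau\tilde{\mathcal H}$,
$$\|\nabla(1-V)^ne_k\|\le CK\omega^{-\alpha}+C\tau^n\|\nabla\tilde{\mathcal H}^ne_k\|.$$

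Expand the last expression by Leibniz's rule. Each term contains $2n+1$ derivatives, at least one of which falls on $e_k$. If no factor $\tilde\theta$ receives more than $\alpha$ derivatives, the term is $O(K^{2n+1})$. Otherwise it is $O(K\omega^{2n-\alpha})$. By the choice of $n$,
$$\|\nabla(1-V)^ne_k\|\le CK\omega^{-\alpha}.$$
Now (5.8) shows that the bias is $O(\omega^{-2\alpha})$. Since $\omega^{-2\alpha}=K^{-\alpha(d+4)/(2\alpha+1)}$, the proof of Theorem 3.3 is complete. □

## References

Aalen, O. (1980). A model for nonparametric regression analysis of counting processes. *Lecture Notes in Statistics* **2**, 1–25.

Altmeyer, R. and Reiß, M. (2021). Nonparametric estimation for linear SPDEs from local measurements. *Ann. Appl. Probab.* **31**, 1–38.

Altmeyer, R., Tiepner, A. and Wahl, M. (2024). Optimal parameter estimation for linear SPDEs from multiple measurements. *Ann. Statist.* **52**, 1307–1333.

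Baranov, D., Krasnok, A. and Alù, A. (2017). Coherent virtual absorption based on complex zero excitation for ideal light capturing. *Optica* **4**, 1457–1461.

Bickel, P. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* **50**, 381–393.

Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Henry, D. (1981). *Geometric Theory of Semilinear Parabolic Equations.* Lecture Notes Math. **840**, Springer, Berlin.

Huebner, M. and Lototsky, S. (2000a). Asymptotic analysis of the sieve estimator for a class of parabolic SPDEs. *Scand. J. Statist.* **27**, 353–370.

Huebner, M. and Lototsky, S. (2000b). Asymptotic analysis of a kernel estimator for parabolic SPDE's with time-dependent coefficients. *Ann. Appl. Probab.* **10**, 1246–1258.

Huebner, M. and Rozovskii, B. (1995). On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDEs. *Probab. Theory Related Fields* **103**, 143–163.

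Jaffard, S. (1990). Propriétés des matrices "bien localisées" près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **7**, 461–476.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* **49**, 885–899.

Lototsky, S. and Rozovskii, B. (1999). Spectral asymptotics of some functionals arising in statistical inference for SPDEs. *Stochastic Process. Appl.* **79**, 69–94.

Pasemann, G. and Reiß, M. (2024). Nonparametric diffusivity estimation for the stochastic heat equation from noisy observations. arXiv:2410.00677.

Pasemann, G. and Reiß, M. (2025). Information bounds for inference in stochastic evolution equations observed under noise. arXiv:2505.14051.

Pavliotis, G. and Stuart, A. (2007). Parameter estimation for multiscale diffusions. *J. Stat. Phys.* **127**, 741–781.

Reiß, M., Strauch, C. and Trottner, L. (2023). Change point estimation for a stochastic heat equation. arXiv:2307.10960.

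Tiepner, A. and Trottner, L. (2024). Multivariate change estimation for a stochastic heat equation from local measurements. arXiv:2409.15059.

## Appendix

**Proof of Proposition 2.1.** Let $v(t)=U(t,s)f$ be the variational solution. Its spatial mean is constant, $\|v(t)\|\le\|f\|$, and $\|\nabla v\|$ is square integrable in time.

Let $v_j=S_jv$, $j\ge0$, be the smooth Littlewood–Paley pieces of its mean-zero part. The kernel of $S_j$ is concentrated at scale $2^{-j}$, so $\|[S_j,\theta]\|\le C2^{-j\beta}$. We have
$$\partial_tv_j=\nabla\cdot(\theta\nabla v_j)+\nabla\cdot([S_j,\theta]\nabla v).$$
Taking the scalar product with $v_j$ gives
$$\frac d{dt}\|v_j\|\le-c4^j\|v_j\|+C2^{j(1-\beta)}\|\nabla v\|.$$
The same inequality holds for the compressed equation, because $Q$ commutes with $S_j$ and $Qv_j=v_j$.

Integrate this inequality, multiply by $2^{j\gamma}$ and sum over $j$. For $0<\gamma<1+\beta$,
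$$\|v(t)\|_{H^\gamma}\le C(t-s)^{-\gamma/2}\|f\|+C\int_s^t(t-t')^{-(1+\gamma-\beta)/2}\|\nabla v(t')\|\,dt'.$$
For $\gamma=1$, the Gronwall lemma with an integrable singular kernel (Henry, 1981, Lemma 7.1.1) yields $\|\nabla v(t)\|\le C(t-s)^{-1/2}\|f\|$. Substituting this bound proves the estimate for the other values of $\gamma$. The adjoint is the propagator of a time-reversed equation of the same type. This proves (2.2).

Finally, $E|(u(t),f)|^2=\int_0^t\|U(t,s)^*f\|^2ds$. The dual form of (2.2) with $\gamma=1-\sigma$ gives the first bound in (2.3). With $\gamma>1$ it gives
$$\|U(t,s)^*e_k\|^2\le C\min\big(1,(|k|^2(t-s))^{-\gamma}\big),$$
and integration in $s$ yields the second. □
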